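# Near-Optimal Decentralized Convex Learning using Multiscale Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents on a graph, each holding $n$ independent samples of a convex Lipschitz loss. We ask how many rounds of communication they need to match the centralized excess risk $1/\sqrt{mn}$. Methods that are optimal for arbitrary local objectives use $\sqrt{mn/\gamma}$ rounds, where $\gamma$ is the spectral gap. We show that for identically distributed data the worst-case answer is $\min\{m,\sqrt m\,\gamma^{-1/4}\}$, up to powers of $\log m$. We also determine the whole trade-off between risk and rounds on every vertex-transitive graph, and for a server whose workers have arbitrary delays. The upper bounds come from a variance-reduced method whose momentum acts on averages of past iterates at all dyadic time scales. The lower bounds hold for all coordinate-free protocols, with no limit on local computation or on the number of vectors sent.

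## 1. Introduction

The theory of learning over networks has developed along two lines. The first treats the local objectives as arbitrary functions. For convex Lipschitz objectives, accuracy $\varepsilon$ can be reached in $\tilde O(1/(\gamma\varepsilon^2))$ rounds by dual averaging [1], and the optimal count is $1/(\varepsilon\sqrt\gamma)$ [2, 3]. See [4, 5] for recent results on stochastic gradient methods. The second line uses the fact that the agents sample from one distribution. For smooth losses and a central server, this can save most of the communication [6, 7].

Our focus is on identically distributed data without a server and without smoothness. On a graph, distributed SGD attains the centralized risk in $\tilde O(mn/\gamma)$ rounds for smooth losses, and the corresponding guarantee for nonsmooth losses is $(mn)^{-1/3}$ [8]. The spectral gap is also known to predict performance poorly when the data are identically distributed [9]. Bounds in terms of graph distances exist for asynchronous methods that pay for each gradient computation [10].

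The number of rounds that this learning problem requires has remained open. Arjevani and Shamir [11] prove lower bounds for related local functions, but point out that they do not apply to randomly partitioned data. They describe the attainable performance for related nonsmooth functions as "wide open". The network lower bounds in [2, 5] put different functions in different parts of the graph, so they do not apply either.

**Table 1.** Rounds needed for accuracy $1/\sqrt{mn}$ in the objective that each method considers, omitting logarithms. The row marked † is our extrapolation of a server method for smooth losses, which also needs a second allocation of data.

| Method | Spectral gap $\gamma\ge m^{-2}$ | Square torus |
|---|---|---|
| Dual averaging [1]; SGD on smooth losses [8] | $mn/\gamma$ | $m^2n$ |
| Primal-dual methods [2, 3] | $\sqrt{mn/\gamma}$ | $m\sqrt n$ |
| DASVRG [6], smoothed and simulated on the graph† | $\sqrt{m/\gamma}$ | $m$ |
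| **Upper bound (this paper)** | $\sqrt m\,\gamma^{-1/4}$ | $\sqrt m$ |
| **Lower bound (this paper)** | $\sqrt m\,\gamma^{-1/4}$, worst graph | $\sqrt m$ |

**Our contributions.** We propose an algorithm, Multiscale Momentum (MSM), and bound its risk on every network (Theorem 1). We also prove a lower bound on every network (Theorem 2). The two agree, up to constants in the risk and powers of $\log m$ in the rounds, in three settings:

- the worst graph with a given spectral gap;
- every network whose balls grow uniformly, including all vertex-transitive graphs;
- a server with any profile of worker delays.

We build on several known ideas. Accelerating Moreau envelopes of the local objectives was suggested in [11]. Our treatment of the envelopes uses stability [12], as in minibatch-prox [7]. The gradient estimator is nested as in [13] and uses fresh samples as in [14]. Paying for variance by pulling toward an anchor is the idea of Katyusha [15]. Our new step is to anchor both momentum sequences at all scales at once, which avoids losing a constant factor per scale. The lower bound adapts the polynomial method [16] to monomials that lie along short walks, a constraint reminiscent of spatial quantum search [17].

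## 2. Problem Setup and Preliminaries

**Decentralized learning.** The agents form a known connected graph with vertex set $V$, where $|V|=m\ge3$. Each edge has a positive integer delay, the number of rounds a message needs to cross it. Unit delays give the usual model. Write $\mathrm{dist}$ for the shortest-path distance and
$$B(U,r)=\{v:\mathrm{dist}(v,U)\le r\}.$$
Let $b_{\min}(r)$ and $b_{\max}(r)$ be the smallest and largest values of $|B(v,r)|$.

**Assumption 1.** Each agent holds $n$ losses, and all $mn$ losses are drawn independently from one unknown distribution. Each loss $\ell$ is convex and $1$-Lipschitz on the unit ball $\mathcal X\subset\mathbb R^d$.

Put $F=\mathbb E\ell$ and $F^*=\min_{\mathcal X}F$. After $R$ rounds, a designated agent $o$ outputs $\hat x\in\mathcal X$, whose risk is $\mathbb EF(\hat x)-F^*$. Broadcasting $\hat x$ costs at most the diameter in further rounds. For other Lipschitz constants and radii, all risks are multiplied by their product.

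As in [11], local computation is free. A message is a finite list of vectors in $\mathbb R^d$ and real numbers. Some restriction is needed, since one real number can encode a whole loss.

**Definition 1.** A protocol is *coordinate-free* if the following holds for every value of its random seed, every agent and every orthogonal matrix $Q$. Replace each local loss $\ell$ by $\ell\circ Q^{-1}$ and each received vector $w$ by $Qw$. Then every vector that the agent sends or outputs is multiplied by $Q$, and the numbers it sends are unchanged.

This permits minimum-norm subgradients, proximal and Newton steps, exact solution of regularized local problems, line searches and unlimited reuse of data. It excludes coordinatewise operations and random search directions. Let $\mathcal E(R)$ be the minimax risk of coordinate-free protocols with at most $R$ rounds, maximized over $d$.

A *route of length $R$* is a sequence of agents $v_0,\dots,v_q$ with $\sum_i\mathrm{dist}(v_{i-1},v_i)\le R$. Routes start at $o$ unless stated otherwise. Throughout, $k$ ranges over the positive integers.

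**Definition 2.** Let $M^-(R)$ be the largest total mass of a measure $\nu$ that is supported on a route of length $R$ and satisfies
$$\nu(U)\le k\,|B(U,R/k)|\qquad\text{for all }U\subseteq V\text{ and all }k.\tag{1}$$
With $\Gamma$ ranging over routes of length $R$, let
$$M^+(R)=\min_k\max_\Gamma\;k\big(k+|B(\Gamma,R/k)|\big).\tag{2}$$

Taking $U$ to be the route shows that $1\le M^-(R)\le\min\{m,M^+(R)\}$. Also $M^+(R)\le m+1$.

**Definition 3.** A network has *effective size* $M(R)$ if, for all $R\ge1$,
$$\mathcal E(\Lambda R)\le\frac{C}{\sqrt{n\,M(R)}}\qquad\text{and}\qquad\mathcal E(R/\Lambda)\ge\frac{c}{\sqrt{n\,M(R)}},\tag{3}$$
where $c,C>0$ are constants and $\Lambda=C\log^6m$.

In words, $R$ rounds are worth as much as pooling the data of $M(R)$ agents.

## 3. Proposed Algorithm

Let $\hat F_v$ be the average loss of agent $v$. We tie the agent's model to a common point $x$ by a quadratic penalty:
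$$\phi_v(x)=\min_{w\in\mathcal X}\Big\{\hat F_v(w)+\frac\lambda2\|w-x\|^2\Big\}.$$
Call the minimizer $\mathrm{prox}_v(x)$. The Moreau envelope $\phi_v$ is convex and $\lambda$-smooth on $\mathbb R^d$, with gradient $\lambda(x-\mathrm{prox}_v(x))$. MSM minimizes $f=\mathbb E\phi_v$.

The algorithm runs in stages $s=1,\dots,L$. Stage $s$ uses the parameters
$$\tau_s=\frac1{s2^s},\qquad K_s=64s^22^s,\qquad\theta_i=2^{-i-2}\ \ (1\le i<s),\qquad\theta_s=s2^{-s-2},$$
and $\theta_0=1-\sum_{i=1}^s\theta_i$. These satisfy
$$\tau_s\le\tfrac12,\qquad\theta_i\ge2^{-i-2}\ \ (0\le i\le s),\qquad\textstyle\sum_i2^i\theta_i\le2s.\tag{4}$$

A *level-$i$ block* is a set of steps $\{a2^i+1,\dots,(a+1)2^i\}$, with $a\in\mathbb Z$ and $0\le i\le s$. Each level-$i$ block within $\{1,\dots,K_s\}$ is assigned a *batch* of $4^i$ agents. The batches are fixed in advance, are disjoint across all blocks, levels and stages, and avoid $o$. Let $\phi^i_t$ be the average of $\phi_v$ over the batch of the level-$i$ block containing $t$.

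> **Algorithm 1: MSM**
>
> **Input:** $L$ and $\lambda$. Set $\eta=1/(384\lambda)$ and $\bar x=0$.
>
> **For** $s=1,\dots,L$:
>
> 1. Set $\tau=\tau_s$. For $t\le0$, set $x_t=\bar x$ and $z_t=0$.
> 2. **For** $t=1,\dots,K_s$:
>    - **Averaging step.** Let $x^i_t,z^i_t$ be the averages of the sequences $x,z$ over the level-$i$ block preceding the one that contains $t$. Set $\hat x_t=\sum_i\theta_ix^i_t$, $\ \hat z_t=\sum_i\theta_iz^i_t$ and $y_t=(1-\tau)\hat x_t+\tau\hat z_t$.
>    - **Gradient step.** With $w^0_t=y_t$ and $w^i_t=x^i_t$ for $i\ge1$, set
>    $$g_t=\sum_{i=0}^{s-1}\big[\nabla\phi^i_t(w^i_t)-\nabla\phi^i_t(w^{i+1}_t)\big]+\nabla\phi^s_t(w^s_t).$$
>    - **Momentum step.** Set $z_t=\hat z_t-(\eta/\tau)g_t$ and $x_t=(1-\tau)\hat x_t+\tau z_t$.
> 3. Set $\bar x=K_s^{-1}\sum_{t=1}^{K_s}x_t$.
>
> **Output** at $o$: $\hat x=\mathrm{prox}_o(\bar x)$.

If all the weight were on $\theta_0$, the averaging and momentum steps would be those of Nesterov's method. The other weights damp the iteration at each time scale, which lets it tolerate a gradient error that persists for a whole block.

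The level-$i$ term of $g_t$ is constant on level-$i$ blocks, so a batch is contacted only once. Large batches may be far away, but they are contacted rarely. The state consists of $O(L)$ vectors. It is held by one agent, the *coordinator*, and this role moves along a route so that unused agents are always nearby.

## 4. Convergence Analysis

We state the results here and give complete proofs in the supplementary materials. Put $\sigma^2=2/n$ and $e(x)=f(x)-\min f$.

**Upper bound.** For arbitrary local functions, the penalty causes a bias of order $1/\lambda$. With identically distributed data, the bias is $n$ times smaller.

**Lemma 1.** Let Assumption 1 hold. Then $f$ has a minimizer $u\in\mathcal X$, and for every fixed $x\in\mathbb R^d$,
$$\mathbb E\|\nabla\phi_v(x)-\nabla f(x)\|^2\le\sigma^2,\qquad\mathbb EF(\mathrm{prox}_v(x))-F^*\le e(x)+\frac{\sigma^2}\lambda.$$

**Lemma 2.** Let $E_s$ be the expectation of $e(\bar x)$ after stage $s$. Then
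$$E_s\le\frac{E_{s-1}}{32}+6\lambda\tau_s^2+\frac{\sigma^2}{96\lambda}.$$

**Lemma 3.** If $L\ge1$ and $M^-(R)\ge1024/\tau_L^2$, the batches can be chosen so that MSM takes $O(L^4R)$ rounds.

**Theorem 1 (Upper bound).** Let Assumption 1 hold. For every network and every $R>0$, MSM can be run in $O(R\log^4m)$ rounds, with messages of $O(\log m)$ vectors, so that
$$\mathbb EF(\hat x)-F^*\le\frac{2600}{\sqrt{n\,M^-(R)}}.$$
The protocol is coordinate-free.

*Proof sketch.* Iterating Lemma 2 and tuning $\lambda$ gives risk $O(\sigma\tau_L)$. Lemma 3 allows $\tau_L$ of order $M^-(R)^{-1/2}$.

**Lower bound.** On our hard instance, the error of a protocol is a polynomial in the indicators of which samples observe a coordinate. Write $\mathbb E_h$ for expectation over independent Bernoulli($h$) variables.

**Lemma 4.** Let $p$ be a real multilinear polynomial with $p(0)=1$. Suppose there are at most $\exp(k)$ sets of variables, each of size at most $W$, such that every monomial of $p$ is contained in one of them. Then
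$$\max_{0\le h\le1}h\,\mathbb E_hp^2\ \ge\ \frac1{512\,k(k+W)}.$$

The degree of $p$ can be as large as $W$, so a bound by degree alone would give only $1/W^2$.

**Theorem 2 (Lower bound).** For every network, every $n$ and every $R>0$, there is a distribution satisfying Assumption 1 on which every coordinate-free protocol with at most $R/\ln m$ rounds has
$$\mathbb EF(\hat x)-F^*\ge\frac1{100\sqrt{n\,M^+(R)}}.$$

*Proof sketch.* Each sample measures the distance to an unknown point on a random set of coordinates. A symmetry argument shows that each monomial of the error involves only agents on one route. Routes are covered by few unions of balls, so Lemma 4 applies.

**Specific topologies.** Both network quantities can be estimated from the sizes of balls.

**Proposition 1.** For every network and every $R>0$,
$$M^-\big(16(1+\log_4m)R\big)\ge\tfrac14\min_kk^2\,b_{\min}(R/k),\qquad M^+(R)\le2\min_kk^2\,b_{\max}(2R/k).$$

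A *gossip matrix* is a symmetric doubly stochastic matrix whose off-diagonal entries are supported on the edges. Its spectral gap is one minus its second largest eigenvalue.

**Corollary 1 (Spectral gap).** Let the delays be one, and put
$$M(R)=\min\{m,\ R+\sqrt\gamma\,R^2\}.$$
The upper bound in (3) holds on every graph that has a gossip matrix with gap at least $\gamma$. For every $\gamma$ below an absolute constant, there are arbitrarily large such graphs, of maximum degree three, whose effective size is $M(R)$.

Setting $M(R)\asymp m$ gives the round complexity $\tilde\Theta(\min\{m,\sqrt m\,\gamma^{-1/4}\})$.

**Corollary 2 (Uniform growth).** Suppose that $b_{\max}(r)\le K\,b_{\min}(Kr)$ for all $r$ and some $K\ge1$. Vertex-transitive graphs satisfy this with $K=1$. Then, with constants depending only on $K$, the effective size is
$$M(R)=\min_kk^2\,b_{\min}(R/k).$$

**Remark 1.** On a ring, $M(R)\asymp\min\{m,R\}$. On the square torus, $M(R)\asymp\min\{m,R^2\}$, as on the hypercube and the complete graph. Thus the torus learns as fast as the complete graph up to logarithms, although its spectral gap is of order $1/m$.

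**Corollary 3 (Server with delays).** A star with center $o$ and arbitrary delays has effective size
$$M(R)=\min_kk\big(k+|B(o,R/k)|\big).$$

**Remark 2.** Suppose $A$ workers have delay one, where $\sqrt m\le A\ll m$, and the others have delay $\Delta$. Centralized accuracy then takes $\tilde\Theta(\sqrt m+\Delta m/A)$ rounds. MSM uses each worker only once, so in the worst case repeated use of the fast workers saves at most logarithmic factors.

## 5. Conclusions and Future Work

We determined, up to logarithms, the round complexity of convex Lipschitz learning from identically distributed data in three settings: the worst graph with a given spectral gap, all networks of uniform growth, and servers with arbitrary delays. The rounds needed for centralized accuracy do not grow with the local sample size or the dimension. Their worst-case dependence on the gap is $\gamma^{-1/4}$.

Three questions remain. We have not shown that our two bounds agree on every irregular network. The lower bound covers coordinate-free protocols, and we do not extend it to arbitrary messages of bounded length. Finally, the hard instance has dimension at least exponential in $mn$, so reuse of data may help more in moderate dimension.

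## Supplementary Materials

### S.1 Proof for Lemma 1

Subtracting constants, we may assume that $\ell(0)=0$ for every loss. The function $f$ is convex, $\lambda$-smooth and coercive, so it has a minimizer $u$. The equation $\nabla f(u)=0$ reads $u=\mathbb E\,\mathrm{prox}_v(u)$, so $u\in\mathcal X$. Since $\phi_v\le\hat F_v$ on $\mathcal X$, we have $\min f\le F^*$.

Fix $x$ and replace one loss of agent $v$. The $\lambda$-strongly convex objective defining $\phi_v(x)$ changes by a $(2/n)$-Lipschitz function. Its minimizer therefore moves by at most $2/(\lambda n)$, and $\nabla\phi_v(x)$ moves by at most $2/n$. The Efron–Stein inequality bounds the variance by $\frac n2(2/n)^2=\sigma^2$.

Exchanging a training loss with an independent test loss gives
$$\mathbb E\big[F(\mathrm{prox}_v(x))-\hat F_v(\mathrm{prox}_v(x))\big]\le\frac2{\lambda n}=\frac{\sigma^2}\lambda.$$
Finally, $\mathbb E\hat F_v(\mathrm{prox}_v(x))\le f(x)\le e(x)+F^*$. ∎

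### S.2 Proof for Lemma 2

Fix a stage $s$ and a step $t$. We drop the subscript $t$ except in $x_t$, $z_t$ and $g_t$. Define
$$D(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle,\qquad D_i=D(x^i,y),\qquad\kappa=\frac{\tau^2}{2\eta}.$$
Let $\xi^i$ be the level-$i$ term of $g_t$ minus the same expression with $f$ in place of $\phi^i$. The expressions with $f$ telescope, so $g_t=\nabla f(y)+\sum_{i=0}^s\xi^i$.

**Noise.** Put $H(a,b)=\mathbb E\|\nabla\phi_v(a)-\nabla\phi_v(b)\|^2$, a deterministic function of two points. Convexity and smoothness of each $\phi_v$ give $H(a,b)\le2\lambda D(a,b)$. Hence, for any three points,
$$H(a,b)\le2H(a,y)+2H(b,y)\le4\lambda\big(D(a,y)+D(b,y)\big).$$
This holds pointwise, so we may use it with $y=y_t$ even though $y_t$ depends on batches already in use.

The points at which the level-$i$ batch is queried, and the point $z^i$, are determined before the current level-$i$ block begins. They are therefore independent of that batch. Using $D(w^0,y)=0\le D_0$ for level zero, we get
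$$\mathbb E\langle\xi^i,z^i-u\rangle=0,\qquad\mathbb E\|\xi^s\|^2\le\frac{\sigma^2}{4^s},\qquad\mathbb E\|\xi^i\|^2\le\frac{4\lambda}{4^i}\,\mathbb E[D_i+D_{i+1}]\quad(i<s).\tag{5}$$

**One step.** We have $x_t-y=\tau(z_t-\hat z)$ and $x_t=(1-\tau)\sum_i\theta_ix^i+\tau z_t$. Smoothness and convexity give
$$e(x_t)\le(1-\tau)\sum_i\theta_i\big(e(x^i)-D_i\big)+\tau\langle\nabla f(y),z_t-u\rangle+\frac{\lambda\tau^2}2\|z_t-\hat z\|^2.\tag{6}$$
By Jensen's inequality and $\lambda\eta\le\frac12$, the last term is at most $\frac\kappa2\sum_i\theta_i\|z_t-z^i\|^2$.

Since $\tau g_t=2\kappa\sum_i\theta_i(z^i-z_t)$,
$$\tau\langle g_t,z_t-u\rangle=\kappa\sum_i\theta_i\big(\|z^i-u\|^2-\|z_t-u\|^2-\|z_t-z^i\|^2\big).$$
Young's inequality gives
$$-\tau\langle\xi^i,z_t-u\rangle\le-\tau\langle\xi^i,z^i-u\rangle+\frac{\kappa\theta_i}2\|z_t-z^i\|^2+\frac\eta{\theta_i}\|\xi^i\|^2.$$
Substitute these into (6) and take expectations. The terms $\|z_t-z^i\|^2$ cancel, and the inner products $\langle\xi^i,z^i-u\rangle$ vanish by (5).

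For $i<s$, (4) and (5) give
$$\frac\eta{\theta_i}\mathbb E\|\xi^i\|^2\le16\lambda\eta\,2^{-i}\,\mathbb E[D_i+D_{i+1}].$$
In the sum over levels, $\mathbb ED_i$ has coefficient at most $48\lambda\eta2^{-i}=2^{-i-3}\le(1-\tau)\theta_i$. These terms are absorbed by the negative terms in (6). Level $s$ contributes at most $\eta\sigma^2/(4^s\theta_s)=4\eta\tau\sigma^2$. Therefore
$$\mathbb E\big[e(x_t)+\kappa\|z_t-u\|^2\big]\le\sum_i\theta_i\,\mathbb E\big[(1-\tau)e(x^i_t)+\kappa\|z^i_t-u\|^2\big]+4\eta\tau\sigma^2.\tag{7}$$

**Summation.** Each average over a level-$i$ block is used for $2^i$ steps. Convexity, nonnegativity and $\|u\|\le1$ therefore give
$$\sum_{t=1}^{K_s}e(x^i_t)\le2^ie(x_0)+\sum_{t=1}^{K_s}e(x_t),\qquad\sum_{t=1}^{K_s}\|z^i_t-u\|^2\le2^i+\sum_{t=1}^{K_s}\|z_t-u\|^2.$$
Summing (7) and using $\sum_i2^i\theta_i\le2s$, we obtain
$$\tau\sum_{t=1}^{K_s}\mathbb Ee(x_t)\le2s(E_{s-1}+\kappa)+4K_s\eta\tau\sigma^2.$$
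Divide by $\tau K_s=64s$ and apply Jensen's inequality. The lemma follows because $\kappa=192\lambda\tau^2$ and $4\eta=1/(96\lambda)$. ∎

### S.3 Proof for Lemma 3 and Theorem 1

**Proof of Lemma 3.** Take a route and a measure $\nu$ attaining $M=M^-(R)$. Cut $[0,1)$ into consecutive intervals of lengths $\nu(v)/M$, in the order in which the route first visits the agents. Let $\pi:[0,1)\to V$ send each interval to its agent.

The total number of steps is $T\le128L^22^L$. Cut $[0,1)$ also into $T$ equal intervals, one for each step in order. A level-$i$ block then corresponds to an interval $I$ of length $2^i/T$. Put $k_i=\lceil2^{L-i}/L\rceil$. Call an agent *eligible* for this block if it lies in $B(\pi(I),R/k_i)$.

We find disjoint batches of eligible agents by Hall's theorem. Consider a nonempty collection of blocks, with $c_i$ blocks at level $i$. Let $N$ be the number of agents eligible for at least one of them. The level-$i$ intervals are disjoint, so their image under $\pi$ has $\nu$-mass at least $Mc_i2^i/T$. By (1), this is at most $k_iN$. The total demand of the collection is thus
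$$\sum_ic_i4^i\le\frac{NT}M\sum_{i=0}^Lk_i2^i\le\frac{NT}M\cdot4\cdot2^L\le\frac N2.$$
The last step uses $M\ge1024L^24^L$. The demand is at least one, so $N\ge2$ and the demand is at most $N-1$. Hall's condition therefore holds even after $o$ is removed.

The coordinator of a step is the image under $\pi$ of that step's left endpoint. Moving the state along the route and back to $o$ takes at most $2R$ rounds.

When a block $I$ begins, the coordinator sends its query points to the batch along a shortest-path tree, and the answers are summed on the way back. This takes at most $2(R/k_i+\mathrm{len}(I))$ rounds, where $\mathrm{len}(I)$ is the length of the part of the route that $I$ spans.

At each level these lengths sum to at most $R$. There are at most $T2^{-i}$ blocks at level $i$, and $T2^{-i}/k_i\le128L^3$. Each of the $L+1$ levels therefore costs $O(L^3R)$ rounds. ∎

**Proof of Theorem 1.** Put $M=M^-(R)$ and $\tau_0=1$, so that $\tau_{s-1}\le4\tau_s$ for all $s\ge1$. Let $L$ be the largest positive integer with $1024/\tau_L^2\le M$. If there is none, let $L=0$, in which case no communication is needed. In both cases $\tau_L\le128/\sqrt M$ and $L=O(\log m)$. Lemma 3 gives the round count.

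Smoothness gives $E_0\le\lambda/2$. By Lemma 2 and induction,
$$E_s\le12\lambda\tau_s^2+\sigma^2/\lambda.$$
The final $\bar x$ is independent of the data of $o$. Lemma 1 with $\lambda=\sigma/\tau_L$ therefore yields
$$\mathbb EF(\hat x)-F^*\le14\,\sigma\tau_L\le\frac{2600}{\sqrt{nM}}.$$
MSM starts from zero and uses only proximal maps and linear combinations, so it is coordinate-free. ∎

### S.4 Proof for Lemma 4 and Theorem 2

**Proof of Lemma 4.** Let $\varepsilon^2$ be the maximum in the statement, and define
$$\psi(z)=z\,p(z^2,\dots,z^2).$$
Then $\psi'(0)=1$. Multilinearity gives $p(h,\dots,h)=\mathbb E_hp$, so $|\psi|\le\varepsilon$ on $[-1,1]$.

Put $h=\rho^2=k/(2(k+W))\le\frac12$, and expand
$$p(S)=\sum_Ac_A\prod_{j\in A}(S_j-h).$$
Here $A$ ranges over the sets contained in at least one of the given sets. By orthogonality, $\mathbb E_hp^2=\sum_Ac_A^2(h(1-h))^{|A|}$.

For complex $z$ with $|z|\le\rho$, we have $|z^2-h|\le2h$. The Cauchy–Schwarz inequality gives
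$$|\psi(z)|^2\le h\,\mathbb E_hp^2\sum_A\Big(\frac{4h}{1-h}\Big)^{|A|}\le\varepsilon^2\exp(k)\,(1+8h)^W\le\varepsilon^2\exp(5k).$$
Thus $|\psi|\le2^{4k}\varepsilon$ on this disc. By Cauchy's estimates, the Taylor terms of degree above $4k$ sum to at most $\varepsilon$ in absolute value on $[-\rho/2,\rho/2]$. The Taylor polynomial of degree $4k$ is therefore bounded by $2\varepsilon$ on that interval.

Bernstein's inequality states that a polynomial of degree at most $q$, bounded by $H$ on $[-a,a]$, has derivative at most $qH/a$ at zero. Hence $1\le16k\varepsilon/\rho$, which is the claim. ∎

**Proof of Theorem 2.** Fix $k$ attaining the minimum in (2). Put $r=R/k$ and $W=n\max_\Gamma|B(\Gamma,r)|$, so that $k(k+W)\le nM^+(R)$.

Index the $mn$ samples by $j$. Call a set of samples *reachable* if their owners all lie on one route of length $R/\ln m$. Let $\mathcal P$ be the affine space of multilinear polynomials that satisfy $p(0)=1$ and have only reachable monomials.

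**Covering the routes.** Follow a route of length $R/\ln m$, taking $o$ as the first center. Make a point a new center whenever its distance from the latest center exceeds $r$. Each new center uses more than $r$ of the route's length, so there are at most $k/\ln m$ new centers.

The radius-$r$ balls about the centers cover the route, and their union holds at most $W$ samples. At most $m^{k/\ln m}=\exp(k)$ unions arise in this way. Lemma 4 therefore applies to every $p\in\mathcal P$, and gives
$$\max_hh\,\mathbb E_hp^2\ge\varepsilon^2,\qquad\text{where }\varepsilon^2=\frac1{512\,nM^+(R)}.$$

The expression $h\,\mathbb E_hp^2$ is continuous, and it is convex in $p$. By Sion's minimax theorem, there is a probability measure $\omega$ on $[0,1]$ with
$$\int h\,\mathbb E_hp^2\,d\omega(h)\ge\varepsilon^2\qquad\text{for all }p\in\mathcal P.\tag{8}$$
The integrand is a polynomial in $h$ of degree at most $mn+1$. By Carathéodory's theorem we may take $\omega$ finitely supported. We discard any atom at zero, which does not affect (8).

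**The instance.** Let $q$ be a large integer. For each atom $h$, create $q$ coordinates $a$, with $h_a=h$ and $x^*_a=\sqrt{\omega(h)/q}$. Then $\|x^*\|\le1$. A sample is the loss
$$\ell(x)=\|P(x-x^*)\|,$$
where $P$ is diagonal with independent Bernoulli($h_a$) entries. This loss is convex and $1$-Lipschitz, and $F^*=0$.

Let $P_j$ be the matrix of sample $j$, and put $P_A=\prod_{j\in A}P_j$. The *pattern* $S_a\in\{0,1\}^{mn}$ of coordinate $a$ lists the $a$-th diagonal entries of the matrices $P_j$.

**What a protocol can compute.** Fix the samples and the seed. Let $\mathcal K_{v,t}$ be the span of the vectors $P_Ax^*$, over nonempty sets $A$ whose owners lie on a route of length $t$ from $v$. We claim that every vector produced by $v$ at time $t$ lies in $\mathcal K_{v,t}$.

By induction on $t$, this space contains all vectors that $v$ has received. For each sample $j$ of $v$, it also contains $P_jx^*$ and is invariant under the symmetric matrix $P_j$.

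Let $Q$ act as the identity on $\mathcal K_{v,t}$ and as minus the identity on its orthogonal complement. Then $Q$ commutes with each such $P_j$ and fixes $P_jx^*$. It therefore preserves all of the agent's losses and received vectors. By Definition 1, it fixes every vector that the agent produces, which proves the claim.

Applying the claim at $o$ shows that the error $\delta=x^*-\hat x$ satisfies
$$\delta_a=x^*_a\,p(S_a)\qquad\text{for some }p\in\mathcal P.\tag{9}$$
The polynomial $p$ may depend on the data.

**The risk.** The patterns of the $q$ coordinates belonging to an atom $h$ are independent, each with the product Bernoulli($h$) law. For large $q$, the following event has probability at least $\frac12$. For every atom $h$, each pattern of positive probability occurs at least $1/h$ times, and at least half its expected number of times.

Fix data in this event. Let $P$ be an independent test matrix, and put $Y=\|P\delta\|^2$. By (8) and (9),
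$$\mathbb EY=\sum_ah_a\delta_a^2\ge\frac{\varepsilon^2}2.$$
Each value $\delta_a$ is shared by at least $1/h_a$ coordinates of the same atom, so $\delta_a^2\le\mathbb EY$. It follows that $\operatorname{Var}Y\le\sum_ah_a\delta_a^4\le(\mathbb EY)^2$. Hölder's inequality now gives
$$F(\hat x)=\mathbb E\sqrt Y\ge\frac{(\mathbb EY)^{3/2}}{(\mathbb EY^2)^{1/2}}\ge\sqrt{\frac{\mathbb EY}2}\ge\frac\varepsilon2.$$
Averaging over the data, the risk is at least $\varepsilon/4\ge1/(100\sqrt{nM^+(R)})$. ∎

### S.5 Proof for Proposition 1

**The bound on $M^+$.** Choose centers as in S.4 along a route $\Gamma$ of length $R$, with $r=R/k$. There are at most $k$ centers in all, and their radius-$2r$ balls cover $B(\Gamma,r)$. Hence $k+|B(\Gamma,r)|\le2k\,b_{\max}(2r)$.

**The bound on $M^-$.** Let $M_0=\min_kk^2b_{\min}(R/k)\le m$ and $J=\lfloor\log_4M_0\rfloor$. For $0\le j\le J$, put $r_j=R2^{-j}$ and $a_j=4^{J-j}$. Then $a_j\le b_{\min}(r_j)$.

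For each $j$, take a maximal set of centers at pairwise distances greater than $2r_j$, and assign every agent to a nearest center. Each resulting cell contains a ball of radius $r_j$ and has diameter at most $4r_j$. Cut the cells into *depth-$j$ groups* with sizes between $a_j$ and $2a_j-1$. The depth-$J$ groups are singletons.

Any $i$ groups of depth $j<J$ contain at least $4ia_{j+1}$ agents, so they meet at least $2i$ groups of depth $j+1$. By Hall's theorem, each such group can be given two children that intersect it, with no child shared. Starting from the depth-zero group that contains $o$, this defines a complete binary tree.

Every member of a depth-$j$ group is within $\sum_{i\ge j}4r_i\le8r_j$ of every leaf below it. Visiting the leaves from left to right therefore gives a route of length
$$8R+\sum_{j<J}2^j\cdot16r_j\le R',\qquad\text{where }R'=16(1+\log_4m)R.$$

Give each leaf mass $2^J$. The total mass is $4^J\ge M_0/4$. It suffices to check (1), with $R'$ in place of $R$, for sets $U$ of leaves. This is immediate when $k\ge2^J$.

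Otherwise choose $j$ with $2^j\le k<2^{j+1}$, so that $R'/k\ge8r_j$. The set $U$ has at least $|U|2^{j-J}$ ancestors at depth $j$. These groups are disjoint and lie in $B(U,R'/k)$. Thus
$$k\,|B(U,R'/k)|\ge2^j\cdot|U|2^{j-J}\cdot4^{J-j}=2^J|U|=\nu(U).\qquad∎$$

### S.6 Proof for the Corollaries

In each case we bound $M^-$ and $M^+$, and then apply Theorems 1 and 2.

**Proof of Corollary 1.** There is a rescaled Chebyshev polynomial of degree $O(\gamma^{-1/2}\log m)$ that equals one at $1$ and is smaller than $1/m$ in absolute value on $[-1,1-\gamma]$. Applied to the gossip matrix, it gives a matrix with positive entries. Hence the diameter is $O(\gamma^{-1/2}\log m)$.

We have $b_{\min}(r)\ge\min\{m,r\}$, and $b_{\min}(r)=m$ when $r\ge\mathrm{diam}$. Consequently
$$\min_kk^2b_{\min}(R/k)\ge\min\big\{m,\ \max\{R,\,R^2/\mathrm{diam}\}\big\}.$$
Proposition 1, applied at $R\sqrt{\ln m}$, gives the upper bound.

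For the lower bound, we use the existence of arbitrarily large cubic graphs whose second smallest Laplacian eigenvalue is at least an absolute constant $c_0>0$ [18]. Replace each edge of such a graph by a path with $q$ edges.

Let $g$ be a function on the new graph, $\mathcal Q$ the sum of its squared differences across edges, and $\bar g$ its mean over the original vertices. On each path, the squared difference between any two values is at most $q$ times that path's share of $\mathcal Q$. The sum of $(g-\bar g)^2$ over the original vertices is therefore at most $q\mathcal Q/c_0$. Comparing every vertex with an endpoint of its path then gives
$$\sum_v(g(v)-\bar g)^2\le(4+12/c_0)\,q^2\mathcal Q.$$
If $\mathcal L$ is the Laplacian of the new graph, the gossip matrix $I-\mathcal L/4$ thus has gap at least $\gamma_0/q^2$, for an absolute constant $\gamma_0$. For $\gamma\le\gamma_0$, take $q=\lfloor\sqrt{\gamma_0/\gamma}\rfloor$.

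In this graph, $b_{\max}(r)\le4r+1$ for $r\le q$. Proposition 1 with $k=\lceil2R/q\rceil$ gives
$$M^+(R)=O(R+R^2/q)=O(R+\sqrt\gamma\,R^2).$$
Together with $M^+(R)\le m+1$, this proves the lower bound. ∎

**Proof of Corollary 2.** The first inequality of Proposition 1 gives the upper bound. The second inequality and the growth condition give $M^+(R/(2K))\le2K\,M(R)$. ∎

**Proof of Corollary 3.** In a star, $B(\Gamma,r)\subseteq\Gamma\cup B(o,r)$. A route of length $R$ has fewer than $k$ points outside $B(o,R/k)$. Hence $M^+(R)\le2M(R)$.

For the upper bound, put $k_0=\lfloor\sqrt{M(R)/2}\rfloor\ge1$. For $k\le k_0$,
$$k\,|B(o,R/k)|\ge M(R)-k^2\ge k_0^2.$$
In particular, $B(o,R/k_0)$ contains at least $k_0$ agents. Choose $k_0$ of them, visit them by a route of length $2R$, and give each mass $k_0$.

Condition (1), with $2R$ in place of $R$, is immediate for $k\ge k_0$. For $k<k_0$, any set $U$ of positive mass satisfies $B(U,2R/k)\supseteq B(o,R/k)$, so the condition follows from the last display. Thus $M^-(2R)\ge k_0^2\ge M(R)/8$. ∎
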